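# Sharp limits of a penalty approach to MPCC problems with a variable regularization parameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the method of Abdallah and Haddou for mathematical programs with complementarity constraints (MPCC), which relaxes complementarity with a function $\gamma(\cdot/t)$ and treats $t$ as a variable. We classify the limits of its strong approximate stationary points for every admissible $\gamma$, every penalty term $\sigma t^\alpha$ with $0<\alpha\le1$, and every tolerance $o(t^\kappa)$ with $\kappa\ge0$. The growth of $y\gamma'(y)/(1-\gamma(y))$ separates four regimes. Feasible limits satisfying MPCC-MFCQ either do not exist, or are C-stationary, or are weakly stationary, or need not be stationary. Each guarantee is sharp. In particular, the M-stationarity announced for this method holds for all problems only when it is vacuous. We then give a different $C^1$ penalty with a variable $t>0$. Under MPCC-MFCQ, its feasible limits are M-stationary for any vanishing tolerance, and they include all strict local minimizers.**

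***Index Terms*—Complementarity constraints, Penalty function, Approximate stationarity, Lower bounds.**

## I. INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0,\tag{MPCC}$$

where all functions are continuously differentiable and $G,H$ have $m$ components.

Relaxation methods replace (MPCC) by nonlinear programs that depend on a parameter $t\searrow0$. The method of Scholtes [13] has C-stationary limits under suitable constraint qualifications. Lämmel and Shikhman [9] proved the converse for nondegenerate points whose active multipliers are all nonzero. Later relaxations have M-stationary limits, but Kanzow and Schwartz [8] showed that this advantage is lost when the subproblems are solved inexactly. Dussault et al. [3] recovered it by using a stronger notion of approximate stationarity. In these works $t$ is prescribed.

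In [1], Abdallah and Haddou make $t$ a variable. They combine the $\theta$-functions of [5] with the penalty of Huyer and Neumaier [6], which contains a term $\sigma\sqrt t$. Their Theorem 5.4 asserts that feasible limits of strong $o(t)$-stationary points, as $\sigma\to\infty$, are M-stationary under MPCC-MFCQ.

A variable $t$ brings an additional stationarity equation, which may have no solution. Indeed, the absence of stationary points with $t>0$ is a known mechanism for the exactness of such penalties [2], [6]. We determine how accurately this equation can be satisfied and what the resulting limits are.

- We prove a lower bound on the residual (Theorem 5.2). It is governed by the tail of the smoothing function.
- A matching construction gives the optimal guarantee for all smoothing functions and all the exponents considered (Theorem 5.4). In the C-stationary regime, we identify exactly which nondegenerate points are limits.
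- For the first function used in [1], the sequences in its convergence theorem do not exist under the standard MPCC-MFCQ. For the second they do, and M-stationarity fails (Section VI).
- With another penalty, a variable $t$ does give M-stationarity, and $o(t)$ can be replaced by $o(1)$ (Theorem 7.1).

Sections II–IV present the definitions, the smoothing functions and the method. Section V contains the classification, Section VI the examples and Section VII the modified penalty.

We write $\mathbf 1$ for a vector of ones and $y_\pm=\max(\pm y,0)$. The columns of $\nabla G$ are the gradients $\nabla G_i$. The letter $C$ denotes positive constants that may change from line to line.

## II. DEFINITIONS AND PRELIMINARIES

At a feasible point $x^*$, we put

$$\mathcal I^{+0}=\{i:G_i(x^*)>0\},\quad \mathcal I^{0+}=\{i:H_i(x^*)>0\},\quad \mathcal I^{00}=\{i:G_i(x^*)=H_i(x^*)=0\}.$$

For $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$, let $\mathcal L(x,\lambda)=f+g^T\lambda^g+h^T\lambda^h-G^T\lambda^G-H^T\lambda^H$.

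**Definition 2.1.** A feasible point $x^*$ is *weakly stationary* if $\nabla_x\mathcal L(x^*,\lambda)=0$ for some $\lambda$ with

$$\lambda^g\ge0,\quad \lambda^g_jg_j(x^*)=0,\quad \lambda^G_i=0\ \ (i\in\mathcal I^{+0}),\quad\lambda^H_i=0\ \ (i\in\mathcal I^{0+}).\tag{II.1}$$

The stronger concepts require in addition, for all $i\in\mathcal I^{00}$:

- *C-stationarity:* $\lambda_i^G\lambda_i^H\ge0$;
- *M-stationarity:* $\lambda_i^G,\lambda_i^H>0$ or $\lambda_i^G\lambda_i^H=0$;
- *S-stationarity:* $\lambda_i^G,\lambda_i^H\ge0$.

**Definition 2.2.** *MPCC-MFCQ* holds at $x^*$ if $\lambda=0$ is the only solution of (II.1) with $\nabla g\lambda^g+\nabla h\lambda^h-\nabla G\lambda^G-\nabla H\lambda^H=0$ at $x^*$. *MPCC-LICQ* holds if the active components of $g,h,G,H$ have linearly independent gradients at $x^*$.

This is the standard MPCC-MFCQ [12]. It follows from MPCC-LICQ and implies the variant in [1, Definition 2.2].

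**Definition 2.3.** A weakly stationary point is *nondegenerate* if:

- the data are $C^2$ near it and MPCC-LICQ holds;
- every active $g_j$, $G_i$ and $H_i$ has a nonzero multiplier;
- the quadratic form $\nabla^2_{xx}\mathcal L$ is nonsingular on the subspace orthogonal to the active gradients.

For C-stationary points of problems without $g$ and $h$, these are the generic conditions NDC1–NDC4 of [9].

## III. THE TAIL OF THE $\gamma$ AND $\theta$ FUNCTIONS

As in [1], a function $\gamma:\mathbb R\to(-\infty,1)$ is *admissible* if it is $C^1$, concave and nondecreasing, with $\gamma(0)=0$ and $\gamma(y)\to1$ as $y\to\infty$. We put $\theta(t,x)=\gamma(x/t)$. These assumptions give

$$\gamma'>0,\qquad y\gamma'(y)\le\gamma(y)<1\quad(y\ge0).\tag{III.1}$$

The quantity that decides the behavior of the method is

$$\rho(y):=\frac{y\gamma'(y)}{1-\gamma(y)}.$$

It is known as the generalized failure rate of the distribution function $\gamma$ [10]. We also put $\bar\rho(Y):=1+\max_{0\le y\le Y}\rho(y)$.

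Let $y_0=\gamma^{-1}(1/2)$. For $p>0$, define $q(p)>0$ by $\gamma(p)+\gamma(q(p))=1$, and let $r(p)=\gamma'(p)/\gamma'(q(p))$. The function $r$ is continuous and nonincreasing. By (III.1), it tends to $+\infty$ at $0$ and to $0$ at $+\infty$.

**Lemma 3.1.**

(i) If $\gamma(p)+\gamma(y)=1$ and $p\le y$, then $0<p\le y_0\le y$ and
$$\rho(y)\le\frac{y\gamma'(y)}{p\gamma'(p)}\le\frac{\gamma'(0)}{\gamma'(y_0)}\,\rho(y).$$

(ii) If $\rho(y)=O(y^s)$ as $y\to\infty$, then $s\ge0$ and $\bar\rho(Y)=O(Y^s)$.

*Proof.* (i) We have $0<1-\gamma(y)=\gamma(p)\le1/2$ and $y\gamma'(y)=\rho(y)\gamma(p)$. Concavity gives $p\gamma'(p)\le\gamma(p)\le p\gamma'(0)$ and $\gamma'(p)\ge\gamma'(y_0)$.

(ii) The integral $\int_1^Y\rho(y)\,dy/y=\ln\frac{1-\gamma(1)}{1-\gamma(Y)}$ tends to infinity, so $s\ge0$. The bound on $\bar\rho$ follows. ∎

## IV. THE PENALIZATION-REGULARIZATION APPROACH

Introduce slack variables, and put $z=(x,u,v,s)$ and

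$$F(z)=\big(g(x)+s,\ h(x),\ G(x)-u,\ H(x)-v\big).$$

We call $z$ *feasible* if $F(z)=0$, $s\ge0$ and $0\le u\perp v\ge0$. For $0<\alpha\le1$, the subproblem in the variables $z$ and $t>0$ is

$$\begin{aligned}\min\ \ &f(x)+\frac{\|F(z)-t\mathbf 1\|^2}{2t}+\sigma t^\alpha\\ \text{s.t.}\ \ &\Phi_i:=\theta(t,u_i)+\theta(t,v_i)-1\le0,\quad i=1,\dots,m,\\ &u\ge0,\quad v\ge-t\mathbf 1,\quad s\ge0.\end{aligned}\tag{$P_\sigma$}$$

The method of [1] is the case $\alpha=1/2$. We have chosen the sign of $s$ to agree with $g\le0$, and we call $G$ the function whose slack is $u$.

Let $\nu,\mu_1,\mu_2,\eta\ge0$ be multipliers for the constraints on $s,u,v,\Phi$. We set

$$\pi=\frac{F(z)-t\mathbf 1}{t}=:(\lambda^g,\lambda^h,-\lambda^G,-\lambda^H),\qquad a_i=\frac{\eta_i}{t}\gamma'\Big(\frac{u_i}t\Big),\qquad b_i=\frac{\eta_i}{t}\gamma'\Big(\frac{v_i}t\Big).$$

With this notation, [1, Definition 4.1] reads as follows.

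**Definition 4.1.** The point $(z,t)$ is a *strong $\epsilon$-stationary point* of $(P_\sigma)$ if there are such multipliers for which, for all $i,j$,

$$\|\nabla_x\mathcal L(x,\lambda)\|_\infty\le\epsilon,\tag{IV.1}$$

$$|\lambda^g_j-\nu_j|,\quad|\lambda_i^G-\mu_{1,i}+a_i|,\quad|\lambda_i^H-\mu_{2,i}+b_i|\ \le\epsilon,\tag{IV.2}$$

$$\Big|\alpha\sigma t^{\alpha-1}-\tfrac12\|\pi\|^2-\mathbf 1^T\pi\mp\mathbf 1^T\mu_2-\frac{a^Tu+b^Tv}{t}\Big|\le\epsilon,\tag{IV.3}$$

$$s_j,\ u_i,\ v_i+t\ge-\epsilon,\qquad|\nu_js_j|,\ |\mu_{1,i}u_i|,\ |\mu_{2,i}(v_i+t)|\le\epsilon,\tag{IV.4}$$

$$\Phi_i\le0,\qquad\eta_i\Phi_i=0.\tag{IV.5}$$

Differentiating the Lagrangian gives the minus sign before $\mathbf 1^T\mu_2$, whereas [1] prints the plus sign. Our proofs cover both.

**Definition 4.2.** Let $\kappa\ge0$. A *$\kappa$-sequence* is a convergent sequence $(z^k,t_k)\to(z^*,t_*)$ of strong $\epsilon_k$-stationary points of $(P_{\sigma_k})$, where $\sigma_k\nearrow\infty$, $\epsilon_k/t_k^\kappa\to0$ and $z^*$ is feasible. We then call $x^*$ a *$\kappa$-limit*.

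Every $\kappa$-sequence is a $0$-sequence. The convergence theorem of [1] concerns $\kappa=1$.

## V. CONVERGENCE ANALYSIS

### A. A lower bound on the residual

Consider a strong $\epsilon$-stationary point with $\epsilon\le1$, and put

$$M=1+\|\lambda\|_\infty,\qquad T_i=a_iu_i+b_iv_i+t\mu_{2,i},\qquad J=\{i:\eta_i>0,\ u_i\le v_i\}.$$

If $\eta_i>0$, then $\Phi_i=0$ and so $u_i,v_i>0$. The three terms of $T_i$ are therefore always nonnegative. Multiplying (IV.3) by $t$ gives

$$\alpha\sigma t^\alpha\le\sum_iT_i+CM^2t.\tag{V.1}$$

**Lemma 5.1.** There is a constant $C$, depending only on $\gamma$, such that

$$T_i\le C(\epsilon+Mt)\quad(i\notin J),\qquad T_i\le C\big(\epsilon+Mt+\epsilon\rho(v_i/t)\big)\quad(i\in J).$$

*Proof.* We omit the index $i$. If $\eta=0$, then $a=b=0$, and $\mu_2\le M$ by (IV.2). Assume now that $\eta>0$. Since $v>0$, (IV.4) gives $t\mu_2\le\epsilon$.

Suppose that $v<u$, and put $p=v/t$, $y=u/t$. By (IV.2), $tb\le\epsilon+Mt$. Lemma 3.1 and (III.1) give
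$$bv\le y_0\,tb,\qquad au=tb\,\frac{y\gamma'(y)}{\gamma'(p)}\le\frac{tb}{\gamma'(y_0)}.$$

Suppose that $u\le v$, and put $p=u/t$, $y=v/t$. By (IV.2) and (IV.4), $au\le\epsilon+Mtp$, where $p\le y_0$. Consequently,
$$bv=au\,\frac{y\gamma'(y)}{p\gamma'(p)}\le\frac{\gamma'(0)}{\gamma'(y_0)}\,\epsilon\rho(y)+\frac{Mt}{\gamma'(y_0)}.\qquad∎$$

**Theorem 5.2.** Consider a $0$-sequence whose limit $x^*$ satisfies MPCC-MFCQ. Fix $R>\|z^*\|_\infty$ and put $\delta_k=\epsilon_k\bar\rho(R/t_k)$.

(i) We have $t_*=0$, and there is $c_0>0$ such that, for large $k$,
$$\epsilon_k\ \ge\ c_0\,\frac{\min\{1,\sigma_kt_k^\alpha\}}{\bar\rho(R/t_k)}.$$

(ii) If $\delta_k\to0$, then $\{\lambda^k\}$ is bounded, and each of its cluster points is a weak stationarity multiplier for $x^*$.

*Proof.* For large $k$, Lemma 5.1 and (V.1) give

$$T_i^k\le C(\delta_k+M_kt_k),\qquad\alpha\sigma_kt_k^\alpha\le C(\delta_k+M_k^2t_k).\tag{V.2}$$

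If $t_*>0$, then $\pi^k$ converges and $\delta_k\to0$. This contradicts $\sigma_k\to\infty$, so $t_*=0$.

For $i\in\mathcal I^{+0}$, the slack $u_i^k$ stays away from zero. Conditions (IV.2), (IV.4) and (V.2) then imply

$$|\lambda_i^{G,k}|\le C(\delta_k+M_kt_k).\tag{V.3}$$

The same bound holds for $\lambda_i^{H,k}$ when $i\in\mathcal I^{0+}$. Moreover, $\lambda_j^{g,k}\ge-\epsilon_k$, and $\lambda_j^{g,k}\to0$ if $g_j(x^*)<0$.

Suppose that $\delta_k\le1$ and $M_k\to\infty$ along a subsequence. A cluster point of $\lambda^k/M_k$ is then nonzero and satisfies (II.1). Dividing (IV.1) by $M_k$, we contradict MPCC-MFCQ. Thus $M_k$ is bounded over the indices with $\delta_k\le1$.

Since $\alpha\le1$, we have $t_k=o(\sigma_kt_k^\alpha)$. For large indices with $\delta_k\le1$, (V.2) therefore gives $\delta_k\ge c_0\sigma_kt_k^\alpha$. Taking $c_0\le1$ proves (i). For (ii), we pass to the limit in (IV.1), in (V.3) and in the bounds that follow it. ∎

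### B. A matching construction

The next lemma shows that a single pair can balance the whole equation (IV.3). The other pairs then behave as if $t$ were prescribed.

**Lemma 5.3.** Let $x^*$ be feasible, $\ell\in\mathcal I^{0+}$ and $d\ge0$. Suppose that $x^*$ is a nondegenerate weakly stationary point for the objective $f+dH_\ell$. If $\kappa\ge1$, suppose that it is C-stationary for this objective. Assume that there are $y_k\to\infty$ and $d_k\to d$ with

$$d_ky_k^\alpha\to\infty,\qquad d_ky_k^\kappa/\rho(y_k)\to0.\tag{V.4}$$

Then $x^*$ is a $\kappa$-limit for the objective $f$.

*Proof.* Write $c=(g,h,G,H)$ and $w=(-s,0,u,v)$, so that $F=c(x)-w$. Let $A$ index the components of $c$ that vanish at $x^*$, and let $B$ index the others. Our unknown is
$$\zeta=(x,\pi_A,w_B).$$
It ranges over a small closed ball $U$ centered at $\zeta^*=(x^*,\pi_A^*,c_B(x^*))$, where $\pi_A^*$ comes from the given multipliers. On $U$, the components of $w_B$ and the multipliers of the active $g_j,G_i,H_i$ keep their strict signs.

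*Step 1: the remaining quantities.* For large $k$, we define $t,w_A,\pi_B,\nu,\mu_1,\mu_2,\eta$ as continuous functions of $\zeta\in U$. Put
$$t=v_\ell/y_k,$$
which is of exact order $1/y_k$. Quantities not specified below are zero. For active $g_j$, take $\nu_j=\lambda_j^g$. For the pairs we distinguish five cases.

Case 1: $i\ne\ell$, and all active multipliers of the pair are positive. If $G_i$ is active, take $u_i=0$ and $\mu_{1,i}=\lambda_i^G$. If $H_i$ is active, take $v_i=-t$ and $\mu_{2,i}=\lambda_i^H$. Then $\Phi_i<0$, and there is no residual.

Case 2: $i\ne\ell$, $i\notin\mathcal I^{00}$, and the active multiplier is negative. If $i\in\mathcal I^{0+}$, take $u_i=tq(v_i/t)$. Choose $\eta_i$ so that $a_i=-\lambda_i^G$, and put $\lambda_i^H=-b_i$. Then $b_i=a_ir(v_i/t)\to0$, and there is no residual. If $i\in\mathcal I^{+0}$, exchange the two members of the pair.

Case 3: $i\in\mathcal I^{00}$, a multiplier is negative, and $\kappa\ge1$. Both multipliers are then negative. Let $p$ be the unique solution of
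$$r(p)-y_k^{-\kappa-1}p=\lambda_i^G/\lambda_i^H.$$
The left side decreases strictly from $+\infty$ to $-\infty$, so $p$ is continuous in $\zeta$. The limits of $r$ show that $p$ stays in a compact subset of $(0,\infty)$ independent of $k$ and $\zeta$. Take $u_i=tp$ and $v_i=tq(p)$, and choose $\eta_i$ so that $b_i=-\lambda_i^H$. The only residual is
$$\lambda_i^G+a_i=y_k^{-\kappa-1}pb_i=o(t^\kappa).$$

Case 4: $i\in\mathcal I^{00}$, a multiplier is negative, and $\kappa<1$. Fix $K>\max_U\|\pi_A\|_\infty$. Take $u_i=v_i=ty_0$, and choose $\eta_i$ so that $a_i=b_i=K$. Put $\mu_{1,i}=\lambda_i^G+K$ and $\mu_{2,i}=\lambda_i^H+K$. The only residuals are in (IV.4), and they are $O(t)=o(t^\kappa)$.

Case 5: $i=\ell$. Take $u_\ell=tq(y_k)$, and choose $\eta_\ell$ so that $b_\ell=d_k$. Put $\lambda_\ell^H=-d_k$ and $\mu_{1,\ell}=\lambda_\ell^G+a_\ell$. By (III.1) and (V.4),
$$a_\ell=d_k\,\frac{\gamma'(q(y_k))}{\gamma'(y_k)}\ge\gamma'(y_0)\,d_ky_k\to\infty.$$
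Hence $0<\mu_{1,\ell}\le2a_\ell$ for large $k$. By Lemma 3.1 and (V.4), the only residual satisfies
$$\mu_{1,\ell}u_\ell\le2a_\ell u_\ell\le2d_kv_\ell/\rho(y_k)=o(t^\kappa).$$

Thus (IV.5) holds, and (IV.2) and (IV.4) hold with tolerance $o(t^\kappa)$, uniformly on $U$.

*Step 2: the choice of $\zeta$.* Condition (IV.1) and the definition of $\pi$ are satisfied if
$$\Psi_k(\zeta):=\big(\nabla f(x)+\nabla c(x)\pi,\ \ c(x)-w-t\mathbf 1-t\pi\big)=0.$$
This is a square system. The continuous maps $\Psi_k$ converge uniformly on $U$ to
$$\Psi(\zeta)=\big(\nabla f(x)+d\nabla H_\ell(x)+\nabla c_A(x)\pi_A,\ \ c_A(x),\ \ c_B(x)-w_B\big).$$
We have $\Psi(\zeta^*)=0$, and nondegeneracy makes the Jacobian invertible there. We take $U$ small enough that $\zeta^*$ is the only zero. The Brouwer degree of $\Psi$ on $U$ is then $\pm1$, and so is that of $\Psi_k$ for large $k$. Hence $\Psi_k$ has zeros $\zeta^k$, and uniform convergence forces $\zeta^k\to\zeta^*$.

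*Step 3: the choice of $\sigma_k$.* Choose $\sigma_k$ so that the left side of (IV.3) vanishes. The vectors $\pi$ and $\mu_2$ are bounded, and all products $a_iu_i$, $b_iv_i$ are nonnegative. Therefore
$$\alpha\sigma_k\ge\frac{d_kv_\ell-Ct_k}{t_k^\alpha}=v_\ell^{1-\alpha}d_ky_k^\alpha-Ct_k^{1-\alpha}\to\infty.$$
A subsequence on which $\sigma_k$ increases is the required $\kappa$-sequence. ∎

### C. The four regimes

**Theorem 5.4.** Let $\gamma$ be admissible, $0<\alpha\le1$ and $\kappa\ge0$. Exactly one of the following cases occurs, where the growth conditions refer to $y\to\infty$.

**(i)** $\rho=O(y^{\kappa-\alpha})$. No MPCC has a $\kappa$-limit satisfying MPCC-MFCQ.

**(ii)** $\rho\ne O(y^{\kappa-\alpha})$, $\rho=O(y^\kappa)$ and $\kappa\ge1$. Every $\kappa$-limit satisfying MPCC-MFCQ is C-stationary. A nondegenerate weakly stationary point is a $\kappa$-limit if and only if it is C-stationary and $\mathcal I^{0+}\ne\emptyset$.

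**(iii)** $\rho\ne O(y^{\kappa-\alpha})$, $\rho=O(y^\kappa)$ and $\kappa<1$. Every $\kappa$-limit satisfying MPCC-MFCQ is weakly stationary. Every nondegenerate weakly stationary point with $\mathcal I^{0+}\ne\emptyset$ is a $\kappa$-limit.

**(iv)** $\rho\ne O(y^\kappa)$. There is a problem with a strongly convex quadratic objective and MPCC-LICQ that has $\kappa$-limits which are not weakly stationary.

*Proof.* In case (i), Lemma 3.1(ii) gives $\delta_k=o(t_k^\alpha)$. This contradicts Theorem 5.2(i).

In cases (ii) and (iii), the same lemma gives $\delta_k\to0$. Theorem 5.2(ii) yields weak stationarity, with $\lambda^k\to\lambda^*$ along a subsequence.

*C-stationarity in case (ii).* Here $\epsilon_k=o(t_k)$. Fix $i\in\mathcal I^{00}$. Along a further subsequence, one of three situations holds.

- $\eta_i^k=0$. Then (IV.2) gives $\lambda_i^{G,*},\lambda_i^{H,*}\ge0$.
- $\eta_i^k>0$ and $v_i^k/t_k$ is bounded. Then $u_i^k/t_k=q(v_i^k/t_k)$ stays away from zero. By (IV.4), $\mu_{1,i}^k,\mu_{2,i}^k\to0$, so $\lambda_i^{G,*},\lambda_i^{H,*}\le0$.
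- $\eta_i^k>0$ and $y:=v_i^k/t_k\to\infty$. Again $\mu_{2,i}^k\to0$. Since $y\le R/t_k$, Lemma 5.1 gives
$$b_i^k\le\frac{T_i^k}{t_ky}\le\frac Cy+C\frac{\epsilon_ky^{\kappa-1}}{t_k}\le\frac Cy+C\frac{\epsilon_k}{t_k^\kappa}\to0.$$
Hence $\lambda_i^{H,*}=0$.

In each situation $\lambda_i^{G,*}\lambda_i^{H,*}\ge0$.

*Necessity of $\mathcal I^{0+}\ne\emptyset$ in case (ii).* Suppose that the limit is nondegenerate and $\mathcal I^{0+}=\emptyset$. Pass to a subsequence on which $J$ is constant. Then $J\subseteq\mathcal I^{00}$. Nondegeneracy excludes the third situation above, so $v_i^k/t_k$ is bounded for $i\in J$. Lemma 5.1 and (V.1) now give $\sigma_kt_k^\alpha=O(t_k)$, which is impossible.

*Existence in cases (ii) and (iii).* Choose $y_k\to\infty$ with $L_k:=\rho(y_k)y_k^{\alpha-\kappa}\to\infty$, and put
$$d_k=y_k^{-\alpha}\min\{L_k,y_k^\alpha\}^{1/2}.$$
Then $d_k\to0$ and (V.4) holds. Lemma 5.3 applies with $d=0$.

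*Case (iv).* Consider
$$\min\ \tfrac12(x_1+1)^2+\tfrac12(x_2-1)^2\quad\text{s.t.}\quad0\le x_1\perp x_2\ge0.$$
For $0<d<1$, the point $(0,1-d)$ is not weakly stationary. It is, however, a nondegenerate C-stationary point for $f+dx_2$. Choose $y_k\to\infty$ with $\rho(y_k)/y_k^\kappa\to\infty$, and apply Lemma 5.3 with $d_k=d$. ∎

The asymmetry between $\mathcal I^{0+}$ and $\mathcal I^{+0}$ comes from relaxing the bound on $v$ but not the bound on $u$. In case (ii), even a global minimizer fails to be a limit if it is nondegenerate and $\mathcal I^{0+}=\emptyset$.

**Corollary 5.5.** Fix $\gamma,\alpha,\kappa$ as above. The statement "for every MPCC, each $\kappa$-limit satisfying MPCC-MFCQ is M-stationary" holds if and only if no such limit exists.

*Proof.* In case (i) there is no such limit. In the other cases, consider

$$\min\ \tfrac12\|x-(1,1,-1,1)\|^2\quad\text{s.t.}\quad0\le x_1\perp x_2\ge0,\quad0\le x_3\perp x_4\ge0.\tag{V.5}$$

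The point $x^*=(0,0,0,1)$ has the unique multipliers $\lambda^G=(-1,1)$ and $\lambda^H=(-1,0)$. It is nondegenerate and C-stationary, but not M-stationary, and $\mathcal I^{0+}=\{2\}$. The existence argument above uses only $\rho\ne O(y^{\kappa-\alpha})$. Hence $x^*$ is a $\kappa$-limit in cases (ii)–(iv). ∎

## VI. EXAMPLES

Table I applies Theorem 5.4 to the functions $\theta^1,\theta^2$ of [1] and to the error function. Each is extended linearly to $y<0$.

**TABLE I. Regimes for $\alpha=1/2$**

| $\gamma(y)$, $y\ge0$ | $\rho(y)$ | (i) no limit | (ii) C | (iii) weak | (iv) nonstationary |
|---|---|---|---|---|---|
| $y/(1+y)$ ($\theta^1$) | $y/(1+y)$ | $\kappa\ge\frac12$ | never | $\kappa<\frac12$ | never |
| $1-e^{-y}$ ($\theta^2$) | $y$ | $\kappa\ge\frac32$ | $1\le\kappa<\frac32$ | never | $\kappa<1$ |
| $\operatorname{erf}(y)$ | $\sim2y^2$ | $\kappa\ge\frac52$ | $2\le\kappa<\frac52$ | never | $\kappa<2$ |

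For $\theta^1$, Theorem 5.2 gives $\epsilon_k\ge c_0\sigma_k\sqrt{t_k}$ with some $c_0>0$, so the tolerance $o(t_k)$ cannot be met.

For $\theta^2$, problem (V.5) has a $1$-limit that is not M-stationary. The exceptional case of [1, Theorem 5.4] does not apply, because it requires an index with $u_i^*>0$ and $v_i^*>0$.

Assumption (A) of [1] asks that $\partial_x\theta(t,\sqrt t)$ have a positive limit, which means
$$L:=\lim_{y\to\infty}y^2\gamma'(y)>0.$$
Although [1, Remark 3.1] includes $\theta^2$, that function has $L=0$. Enforcing (A) does not help, however.

If $0<L<\infty$, then $1-\gamma(y)\sim L/y$ and $\rho\to1$. For $\alpha=1/2$ and $\kappa=1$ this is case (i), so the theorem is vacuous under MPCC-MFCQ.

If $L=+\infty$ is allowed, the theorem is false. Let $Y_j=2^{6^j}$, and define
$$\gamma'(y)=K\Big[(1+y)^{-7/4}+\sum_{j\ge1}Y_j^{-9/8}\min\{1,(Y_j+1-y)_+\}\Big],\qquad y\ge0,$$
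where $K$ makes the integral equal to one. This density is continuous and nonincreasing, and $L=+\infty$. The $j$-th summand has integral at most $2Y_j^{-1/8}$, and $Y_{j+1}^{-1/8}=Y_j^{-3/4}$. Therefore
$$1-\gamma(Y_j)\le CY_j^{-3/4},\qquad Y_j\gamma'(Y_j)\ge KY_j^{-1/8}.$$
It follows that $\rho(Y_j)\ge Y_j^{5/8}/C$, so $\rho\ne O(y^{1/2})$. Problem (V.5) again has a $1$-limit that is not M-stationary.

## VII. A MODIFIED PENALTY

M-stationarity is known to follow from nonsmooth penalization arguments [11], and from methods that keep the complementarity constraints in the subproblems [4], [7]. The smooth envelope of [14] gives C-stationarity in general. We build on the nonsmooth squared-distance penalty, and use the equation in $t$ to exclude the spurious points created by smoothing it.

For $(\xi,\tau)=D(\cos\omega,\sin\omega)$ with $D>0$, let $\varphi(\xi,\tau)=(\tau^2-\xi^2)/D$. Then

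$$\partial_\tau\varphi=\sin\omega\,(1+2\cos^2\omega),\qquad\partial_\xi\varphi=-\cos\omega\,(1+2\sin^2\omega).$$

Using $1-|\cos\omega|\le\sin^2\omega$, we obtain

$$0\le\varphi+|\xi|\le2|\tau|,\qquad|\partial_\xi\varphi\pm1|\le2|\partial_\tau\varphi|\quad\text{if }\pm\xi\ge0.\tag{VII.1}$$

For $x\in\mathbb R^n$ and $t>0$, define

$$\tau=t-\frac1\sigma\prod_i(G_i-H_i)^2,\qquad\psi_i=\frac{G_i+H_i+\varphi(G_i-H_i,\tau)}2,\qquad\chi(y)=\frac\sigma2y_+^2+\frac y\sigma,$$

$$Q_\sigma(x,t)=f+\frac\sigma2\big(\|g_+\|^2+\|h\|^2+\|G_-\|^2+\|H_-\|^2+\tau^2\big)+\sum_i\chi(\psi_i).$$

If $G_i=H_i$, then $\tau=t>0$. Hence $Q_\sigma$ is $C^1$ on $\mathbb R^n\times(0,\infty)$. By (VII.1),

$$0\le\psi_i-\min(G_i,H_i)\le|\tau|.\tag{VII.2}$$

**Theorem 7.1.** Let $x^*$ be feasible and satisfy MPCC-MFCQ, and let $\sigma_k\to\infty$.

(i) If $x^k\to x^*$ and $\nabla Q_{\sigma_k}(x^k,t_k)\to0$, then $t_k\to0$ and $x^*$ is M-stationary.

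(ii) If $x^*$ is a strict local minimizer, then for large $k$ the function $Q_{\sigma_k}$ has local minimizers $(x^k,t_k)$ with $t_k>0$ and $x^k\to x^*$.

*Proof.* (i) We omit the index $k$. All terms of
$$\partial_tQ_\sigma=\sigma\tau+\tfrac12\sum_i\chi'(\psi_i)\,\partial_\tau\varphi(G_i-H_i,\tau)$$
have the sign of $\tau$, so each tends to zero. In particular, $\sigma\tau\to0$ and $t\to0$.

The dependence of $\tau$ on $x$ contributes $\partial_tQ_\sigma\nabla_x\tau=o(1)$ to $\nabla_xQ_\sigma$. The remaining contribution of $\chi(\psi_i)$ is
$$\tfrac12\chi'(\psi_i)\big[(1+\partial_\xi\varphi)\nabla G_i+(1-\partial_\xi\varphi)\nabla H_i\big].$$
If $G_i\ge H_i$, then (VII.1) and (VII.2) show that it equals $\sigma(H_i)_+\nabla H_i+o(1)$. The other case is symmetric. Hence $\nabla_x\mathcal L(x,\lambda)\to0$, where $\lambda^g=\sigma g_+$, $\lambda^h=\sigma h$ and
$$(\lambda_i^G,\lambda_i^H)=\begin{cases}\sigma\big((G_i)_-,\,-H_i\big)&\text{if }G_i\ge H_i,\\ \sigma\big(-G_i,\,(H_i)_-\big)&\text{otherwise.}\end{cases}$$
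For large $k$, these multipliers satisfy (II.1). Each pair has two positive entries or a zero entry, which is a closed condition. By MPCC-MFCQ the multipliers are bounded, as in Theorem 5.2. Any cluster point proves M-stationarity.

(ii) Let $Q_\sigma^0(x)$ be obtained from $Q_\sigma$ by deleting $\tau^2$ and replacing $\psi_i$ by $\min(G_i,H_i)$. Since $\chi$ is increasing, $Q_\sigma\ge Q_\sigma^0$, with equality when $\tau=0$.

Take a closed ball around $x^*$ on which $x^*$ is the unique feasible minimizer. On this ball, $Q_\sigma^0=f+\sigma V+O(1/\sigma)$, where $V\ge0$ is continuous and vanishes exactly at feasible points. Minimizers $x^k$ of $Q_{\sigma_k}^0$ over the ball therefore converge to $x^*$, and are eventually interior.

Suppose that $G_i(x^k)=H_i(x^k)$ for some $i$ and infinitely many $k$. Then $i\in\mathcal I^{00}$. Replace each minimum by an argument attaining it at $x^k$. This gives a $C^1$ majorant of $Q_{\sigma_k}^0$ that touches it at $x^k$, so its gradient vanishes there. Subtracting two choices that differ only at $i$, and using $\chi'>0$, gives $\nabla G_i(x^k)=\nabla H_i(x^k)$. In the limit this contradicts MPCC-MFCQ.

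Thus $t_k:=\sigma_k^{-1}\prod_i(G_i(x^k)-H_i(x^k))^2$ is positive for large $k$. At $(x^k,t_k)$ we have $\tau=0$, so this point is a local minimizer of $Q_{\sigma_k}$. ∎

**Remark 7.2.** No family of penalties with property (ii) can have S-stationarity in (i). Take $f=x_1^4\sin^2(1/x_1)-x_2$, extended by continuity, on $0\le x_1\perp x_2\ge0$. The strict local minimizers $(1/(j\pi),0)$ tend to the origin. By (ii) and a diagonal argument, the origin is a limit of exact stationary points. Its multipliers are $(0,-1)$.

## VIII. CONCLUSION

For the scheme of [1], with penalty $\sigma t^\alpha$, $0<\alpha\le1$, and tolerance $o(t^\kappa)$, the best nonvacuous guarantee under MPCC-MFCQ is C-stationarity. It holds exactly when $\kappa\ge1$ and $\rho$ is $O(y^\kappa)$ but not $O(y^{\kappa-\alpha})$. A different penalty with a variable $t$ reaches M-stationarity for any vanishing tolerance. These results describe stationary points, and make no claim about the iterates of a particular solver. The gradient of $Q_\sigma$ need not extend continuously to $t=0$, and its numerical behavior remains to be studied.
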